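# Minimax regret for learning from noisy replicates with non-smooth losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Many learning systems observe an input only through noisy replicates, each of which has a cost. Cesa-Bianchi, Shalev-Shwartz and Shamir showed that a constant expected number of replicates per round gives regret $O(\sqrt T)$ for analytic losses, and left open whether learning is possible with the hinge loss. In this paper we settle the question by determining the minimax regret for linear, Gaussian and dot-product kernels. In particular, the hinge regret is $\Theta(T^{3/4})$ if the number of replicates per round has bounded mean, $\Theta(T/\log T)$ if it has a geometric tail, and $\Theta\big(\sqrt T+T/r+T/\sqrt{r\log(e+T/r)}\big)$ if it is at most $r$. For other convex losses, the regret under a replicate budget is governed by the modulus of continuity of the derivative.

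## 1 Introduction

Inputs that can be observed only by noisy repetition arise in medical testing and remote sensing [5], in regression on distributions [2, 13], and in the study of black-box generative models [1]. The law of the noise is usually unknown and may depend on the input. Cesa-Bianchi, Shalev-Shwartz and Shamir [5] formalized this as an online problem in which an adversary chooses the examples and the noise, subject only to zero mean and bounded variance. For analytic losses they obtained regret $O(\sqrt T)$, using a number of replicates per round with a geometric tail. They also showed that one replicate is not enough. Their method needs an unbiased estimate of the derivative of the loss, and none exists when the derivative jumps [3]. They left open whether learning with the hinge loss is feasible at all [5, Section 3.2].

In this paper we answer that question with matching upper and lower bounds. We start from an idea of Acharyya, Trosset, Priebe and Helm [1]. They replace each random response by an average of $r$ replicates and control the downstream optimization through the second moment $\mathrm{trace}(\Sigma)/r$ alone. Because only the average error matters, the number of objects may far exceed $r$, which raises the question of how to divide a budget between objects and replicates. We apply this reasoning to the examples of a learning problem, in three increasingly demanding settings: i) fixed dimension and a flexible number of replicates; ii) unrestricted dimension and a flexible number of replicates; and iii) unrestricted dimension and a fixed number of replicates.

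Two further lines of research are close to ours. The first is conditional stochastic optimization. For i.i.d. data, averaging reaches accuracy $\varepsilon$ with $O(\varepsilon^{-4})$ samples for convex Lipschitz losses [10], and multilevel estimators [4, 8] need $\tilde O(\varepsilon^{-2})$ for smooth ones [9]. Our Theorem 2 extends these bounds to adversarial data and to all intermediate degrees of smoothness. The lower bounds we know of there concern an abstract biased-gradient oracle [10] or a class of first-order methods for finite sums [16]. The latter, like ours, uses an instance made of separate blocks. The second line is estimation by polynomial approximation and moment matching [12]. The scales $1/r$ and $1/\sqrt{r\log T}$ appear there in learning populations of binomial parameters [11, 14, 15], and we use those techniques in setting iii).

*Section* 2 collects notation and tools, and *Section* 3 defines the learning problem. *Section* 4 states the results, *Section* 5 applies them to common losses, and *Section* 6 discusses what remains open. All proofs are in the appendix.

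**Contribution.** We determine, up to constants, the minimax hinge regret in the model of [5] under a budget, a geometric tail bound, or a cap on the number of replicates. The lower bounds hold for every learner that predicts from the comparison class, and the $T^{3/4}$ bound holds even for i.i.d. examples with known Gaussian noise. For a broad class of convex losses we determine the regret under a budget up to one logarithmic factor.

## 2 Preliminaries

### 2.1 Notations

Hilbert spaces are real and separable. The input space is $\mathcal H$ and its closed unit ball is $\mathcal B$. We write $a\lesssim b$ if $a\le Cb$, where $C$ may depend on the kernel and the loss but not on the horizon, the number of replicates or the dimension. We write $a\asymp b$ if $a\lesssim b\lesssim a$.

### 2.2 Gradient descent with inexact slopes

A loss $\ell(u,y)$ is convex and 1-Lipschitz in $u\in\mathbb R$, and $\ell'$ is its right derivative in $u$. Its *slope modulus* is
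$$\omega(h)=\sup_y\ \sup_{|u-v|\le h}|\ell'(u,y)-\ell'(v,y)|\le 2 .$$
We exclude affine losses, so $\omega(1)>0$. Subdividing an interval gives
$$\omega(a)\le(1+a/h)\,\omega(h)\quad(a\ge0,\ h>0),\qquad \omega(h)\ge h\,\omega(1)/2\quad(h\le1).\tag{1}$$
The loss has a *corner* if $\omega_0:=\inf_{h>0}\omega(h)>0$.

Suppressing $y$, convexity gives $\ell(u)\le\ell(v)+\ell'(u)(u-v)$ and $\ell(z)\ge\ell(v)+\ell'(v)(z-v)$. Hence
$$\ell(u)-\ell(z)\le\ell'(v)(u-z)+|u-v|\,\omega(|u-v|).\tag{2}$$
A slope evaluated at a nearby point $v$ is therefore an inexact subgradient at $u$, in the spirit of [6]. Online gradient descent [17] tolerates such errors.

**Lemma 1.** *Let $\ell_1,\dots,\ell_T$ be functions on the unit ball $\mathcal W$ of a Hilbert space, each allowed to depend on the past. Let $\mathbb E_t$ denote expectation given the past and the adversary's choices in round $t$. Suppose that $\mathbb E_t\|g_t\|^2\le V$ and*
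$$\ell_t(w_t)-\ell_t(w)\le\langle\mathbb E_tg_t,\,w_t-w\rangle+\varepsilon\quad\text{for all }w\in\mathcal W .$$
*Then projected descent along the $g_t$, with $w_1=0$ and step size $(VT)^{-1/2}$, satisfies*
$$\mathbb E\sup_{w\in\mathcal W}\sum_t\big(\ell_t(w_t)-\ell_t(w)\big)\le2\sqrt{VT}+\varepsilon T .$$

**Remark 1.** We may compute $g_t$ only with probability $p$, using $g_t/p$ in that case and $0$ otherwise. This multiplies the expected cost by $p$ and replaces $V$ by $V/p$.

### 2.3 Averages of replicates

*Replicates* of $x\in\mathcal B$ are independent random vectors $X_1,X_2,\dots$ in $\mathcal H$ with mean $x$ and $\mathbb E\|X_i-x\|^2\le1$. They need not be identically distributed. Let $\bar x_k$ be the projection onto $\mathcal B$ of the average of the first $k$. The second-moment bound used in [1, Theorem 2] becomes
$$\mathbb E\|\bar x_k-x\|^2\le1/k.\tag{3}$$
We apply it at all dyadic scales through a randomized multilevel estimator [4, 8].

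**Lemma 2.** *Let $\chi$ be nondecreasing, positive on $(0,\infty)$, and satisfy $\chi(a)\le(1+a/h)\chi(h)$. Let $F$ map $\mathcal B$ into the unit ball of a Hilbert space, with $\|F(x)-F(x')\|\le\chi(\|x-x'\|)$. For $J\ge1$ put*
$$A=1+\sum_{l=1}^J2^{l/2}\chi(2^{-l/2}).$$
*There is an estimator $\widehat F$ that uses at most $2A^2$ replicates in expectation and satisfies*
$$\mathbb E\|\widehat F\|^2\le9,\qquad\mathbb E\widehat F=\mathbb EF(\widetilde X),$$
*for a random $\widetilde X\in\mathcal B$ with $\mathbb E\|\widetilde X-x\|^2\le2^{-J}$. Its requests depend only on $\chi$, $J$ and its own coin flips.*

## 3 Description of the setting

Let $K$ be a kernel on $\mathcal B$ with feature map $\Psi$. Let $\mathcal W$ be the unit ball of the feature space, and put $f_w(x)=\langle w,\Psi(x)\rangle$.

In round $t$ the learner chooses $w_t\in\mathcal W$. The adversary, who sees $w_t$ and the past, chooses $x_t\in\mathcal B$, a label $y_t$, and the laws of the replicates of $x_t$. The learner sees $y_t$ and requests replicates one at a time, stopping after $N_t$ of them. It never sees $x_t$. As in [5], the regret is
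$$\mathbb E\Big[\sum_{t=1}^T\ell(f_{w_t}(x_t),y_t)-\inf_{w\in\mathcal W}\sum_{t=1}^T\ell(f_w(x_t),y_t)\Big].$$
We write $R_{\rm bud}(T,Q)$ for the minimax regret over learners with $\mathbb E\sum_tN_t\le Q$ against every adversary. We write $R_{\rm fix}(T,r)$ for the minimax regret over learners with $N_t\le r$.

**Assumption 1.** On $\mathcal B$ we have $\|\Psi\|\le1$, and for some $\Lambda\ge1$ the derivative $D\Psi$ is bounded by $\Lambda$ and is $\Lambda$-Lipschitz.

Assumption 1 is in force throughout. It holds for dot-product kernels $\sum_kc_k\langle x,x'\rangle^k$ with $c_k\ge0$, $\sum c_k\le1$ and $\sum k^4c_k<\infty$, as one sees by differentiating $\Psi(x)=(\sqrt{c_k}\,x^{\otimes k})_k$. It holds in the same way for Gaussian kernels $\exp(-\|x-x'\|^2/s^2)$.

We call a kernel *standard* if it is Gaussian, or is such a dot-product kernel with $c_k>0$ for some odd $k$. For a unit vector $e$ we put $\gamma_K=\frac12\|\Psi(e)-\Psi(-e)\|$. The linear kernel has $\gamma_K=1$.

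The lower bounds need the bend of the loss to be within reach of the predictors.

**Assumption 2.** The kernel is standard, and there are $\gamma\in(0,\gamma_K)$ and $\kappa\in(0,1]$ with the following property. For each $h\in(0,\gamma]$ there are finitely supported label laws $\pi_\pm$ whose risks $L_\pm(u)=\mathbb E_{\pi_\pm}\ell(u,Y)$ satisfy
$$L_\pm(u)-L_\pm(\pm\gamma)\ge\omega(h)\big(\kappa|u\mp\gamma|-h\big)\quad\text{for all }u\in\mathbb R .$$

**Lemma 3.** *For a standard kernel, Assumption 2 holds in each of the following cases.*

*(a) $\ell(u,y)=\varphi(u-y)$ with $y\in\mathbb R$, and $\varphi$ is not monotone.*

*(b) $\ell(u,y)=\varphi(yu)$ with $y=\pm1$, $\varphi$ is nonincreasing, and for some $\gamma\in(0,\gamma_K)$ and $\kappa_0\in(0,1]$ we have $\varphi'(\gamma+h/2)-\varphi'(\gamma-h/2)\ge\kappa_0\,\omega(h)$ for all $h\in(0,\gamma]$.*

In particular, the hinge loss $(\gamma-yu)_+$ with $0<\gamma<\gamma_K$ satisfies Assumption 2 and has a corner.

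**Remark 2.** The usual hinge loss on a ball of radius $B$ rescales to $\gamma=1/B$. Some restriction on $\gamma$ is needed, since for $\gamma\ge1$ the loss is affine on the range of the predictors. A variance bound $\sigma^2>1$ reduces to ours by averaging blocks of $\lceil\sigma^2\rceil$ replicates.

## 4 Minimax regret of learning from replicates

### 4.1 Fixed dimension and flexible number of replicates

We begin with the most favorable case. In low dimension the learner can estimate values of the loss and avoid its derivative altogether.

**Theorem 1.** *Let $K$ be the linear kernel on $\mathbb R^d$ with $d\ge2$, and let $16\le Q\le T$. Then*
$$R_{\rm bud}(T,Q)\lesssim T\min\Big\{\sqrt{d/Q}\,(\log Q)^{3/2},\ Q^{-1/4}\Big\}.$$
*If Assumption 2 holds and the loss has a corner, then*
$$R_{\rm bud}(T,Q)\gtrsim T\min\Big\{\sqrt{d/Q},\ Q^{-1/4}\Big\}.$$

With one replicate per round on average, the hinge regret is thus $\sqrt{dT}$ up to logarithms, until $d$ reaches $\sqrt T$.

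### 4.2 Unrestricted dimension and flexible number of replicates

We next ask for bounds that are free of the dimension. The learner estimates the slope and the feature vector from separate replicates. By (2), the slope can be evaluated at a much coarser accuracy than the feature vector.

**Theorem 2.** *Let $Q\ge16$ and $h=Q^{-1/4}$. For every $\mathcal H$,*
$$R_{\rm bud}(T,Q)\lesssim\sqrt T+Th^2\int_h^1\frac{\omega(z)}{z^2}\,dz\ \lesssim\ \sqrt T+Th\,\omega(h)\log Q .$$
*The learner requests at most $Q/T$ replicates in expectation in every round.*

**Theorem 3.** *Let $\mathcal H$ be infinite-dimensional and let Assumption 2 hold. For $Q\ge16$ and $h=Q^{-1/4}$,*
$$R_{\rm bud}(T,Q)\gtrsim\sqrt T+Th\,\omega(h).$$
*The second term holds for i.i.d. examples whose noise laws are known to the learner and are either Gaussian or zero.*

The hard instance has about $\sqrt Q$ groups of examples. The best predictor adjusts each group by about $Q^{-1/4}$, and finding the direction of one adjustment takes about $\sqrt Q$ replicates. Evaluating the integral in *Theorem* 2 gives the following.

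**Corollary 1.** *In the setting of Theorem 3, suppose that $\omega(z)\asymp z^{q-1}$ on $(0,1]$ for some $q\in[1,2)$. Then*
$$R_{\rm bud}(T,Q)\asymp\sqrt T+TQ^{-q/4}.$$

The hinge loss has $q=1$. A constant mean number of replicates therefore gives regret $\Theta(T^{3/4})$, and regret $O(\sqrt T)$ requires order $T$ replicates per round.

**Remark 3.** The proof of *Theorem* 3 bounds the risk of any $w\in\mathcal W$ computed from the data, whatever the value of $T$. Excess hinge risk $\varepsilon$ thus needs $\Omega(\varepsilon^{-4})$ replicates even when labelled examples are unlimited. The $O(\varepsilon^{-4})$ bound of [10] is therefore optimal when the conditional laws can only be sampled.

### 4.3 Unrestricted dimension and fixed number of replicates

Finally we allow every example at most $r$ replicates, as in the design of [1]. Plain averaging gives regret $O(\sqrt T+T/\sqrt r)$. We improve on this by using the average only to linearize $\Psi$, and then estimating a polynomial approximation of the slope without bias.

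**Theorem 4.** *For every $\mathcal H$ and all $T,r\ge1$,*
$$R_{\rm fix}(T,r)\lesssim\sqrt T+\frac Tr+\frac{T}{\sqrt{r\log(e+T/r)}} .$$

**Theorem 5.** *Let $\mathcal H$ be infinite-dimensional, let Assumption 2 hold, and let the loss have a corner. For all $T,r\ge1$,*
$$R_{\rm fix}(T,r)\gtrsim\sqrt T+\frac Tr+\frac{T}{\sqrt{r\log(e+T/r)}} .$$

No fixed number of replicates gives sublinear hinge regret. The two theorems also decide the regime studied in [5], where the number of replicates has a geometric tail.

**Corollary 2.** *In the setting of Theorem 5, consider learners with $\mathbb P(N_t>k)\le2^{-k}$ for all $t$ and $k$, against every adversary. Their minimax regret is $\Theta(T/\log T)$ as $T\to\infty$.*

## 5 Examples

The table lists the minimax regret for a standard kernel in unrestricted dimension, with one replicate per round on average. The entries follow from *Lemma* 3 and *Theorems* 2 and 3. Margins lie in $(0,\gamma_K)$, and losses that grow faster than linearly are continued linearly and rescaled.

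| Loss | $\omega(h)$ | $R_{\rm bud}(T,T)$ |
|---|---|---|
| Hinge, absolute, pinball, $\varepsilon$-insensitive | $\asymp1$ | $\Theta(T^{3/4})$ |
| $q$-th power of the hinge or absolute loss, $1<q<2$ | $\asymp h^{q-1}$ | $\Theta(T^{1-q/4})$ |
| Huber, squared hinge, logistic | $\asymp h$ | between $\sqrt T$ and $\sqrt T\log T$ |

## 6 Discussion

The authors of [5] asked whether the hinge loss can be learned under arbitrary zero-mean noise of bounded variance. It can, even with their geometric tails. The dimension-free rate $\sqrt T$ is lost, however, and the best rate depends strongly on how unevenly the replicates may be spent.

The experiments in [1] suggest that additional queries can be worth more than additional replicates. For a loss with a corner, this preference has a limit. One replicate for each of $T$ examples gives linear regret, whereas $\sqrt T$ replicates for each of about $\sqrt T$ random examples is optimal. Indeed, *Lemma* 1 and (3) give regret $O(T^{3/4})$ for the plain gradient at the average.

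Several gaps remain. When the derivative of the loss is Lipschitz, our bounds differ by a logarithm. The upper bound in *Theorem* 1 has a logarithmic loss, and its algorithm takes time exponential in $d$. Assumption 1 excludes rough kernels such as the Laplace kernel. Lastly, our lower bounds, like the one in [5], concern learners that predict from $\mathcal W$. We do not know the rates for learners that may output arbitrary functions.

## A Proofs of lemmas and theorems

### A.1 Preliminary lemmas

**Proof of Lemma 1.** For step size $\eta$, the standard estimate [17] gives, simultaneously for all $w\in\mathcal W$,
$$\sum_t\langle g_t,w_t-w\rangle\le\frac1{2\eta}+\frac\eta2\sum_t\|g_t\|^2 .$$
The right side has expectation at most $\sqrt{VT}$. Put $z_t=g_t-\mathbb E_tg_t$. Then $\mathbb E\langle z_t,w_t\rangle=0$, and by orthogonality
$$\mathbb E\sup_w\sum_t\langle z_t,w\rangle=\mathbb E\Big\|\sum_tz_t\Big\|\le\sqrt{VT}.$$
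Summing the hypothesis over $t$ completes the proof. ∎

**Proof of Lemma 2.** Put $\delta_0=1$ and $\delta_l=\chi(2^{-l/2})$ for $l\ge1$. Define
$$Y_0=F(\bar x_1),\qquad Y_l=F(\bar x_{2^l})-F(\bar x_{2^{l-1}}).$$
Before projection, the two averages in $Y_l$ differ by half the difference of two independent averages of $2^{l-1}$ replicates. Hence $\mathbb E\|\bar x_{2^l}-\bar x_{2^{l-1}}\|^2\le2^{-l}$, and the hypothesis on $\chi$ gives $\mathbb E\|Y_l\|^2\le4\delta_l^2$.

Let $S=\sum_{l=0}^J\delta_l2^{-l/2}$ and $p_l=\delta_l2^{-l/2}/S$. One *trial* draws $l$ with probability $p_l$, requests $2^l$ fresh replicates, and returns $Y_l/p_l$. Its expected cost is $A/S$ and its second moment is at most $4SA$. Given the earlier trials, its mean telescopes to $\mathbb EF(\bar x_{2^J})$, with $\bar x_{2^J}$ formed from the next $2^J$ replicates.

Let $\widehat F$ be the average of $\lceil SA\rceil\le2SA$ trials. Its expected cost is at most $2A^2$. The conditional means have norm at most 1. The centered trials are orthogonal, so their average has second moment at most 4. Thus $\mathbb E\|\widehat F\|^2\le(1+2)^2$. Take $\widetilde X$ to be the $\bar x_{2^J}$ of a uniformly chosen trial, and apply (3). ∎

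**Proof of Lemma 3.** Suppose that $\varphi'(z+h)-\varphi'(z)\ge\delta>0$. Let $g$ be the midpoint of these two slopes, and choose $a\in[z,z+h]$ with $g\in\partial\varphi(a)$. Then
$$\varphi(u)\ge\varphi(a)+g(u-a)+\tfrac\delta2\big(|u-a|-h\big)_+ .\tag{4}$$

(a) Choose $z$ so that (4) holds with $\delta=\omega(h)/2$. Since $\varphi$ is not monotone, it has slopes of both signs of size at least some $c_0>0$. Choose $a'$ so that $g'=\varphi'(a')$ satisfies $gg'\le0$ and $|g'|\ge c_0$. Put $p=|g'|/(|g|+|g'|)\ge c_0/2$. Let $\pi_\pm$ give mass $p$ to $\pm\gamma-a$ and mass $1-p$ to $\pm\gamma-a'$. Use (4) for the first label and the tangent at $a'$ for the second. The linear terms cancel, and Assumption 2 follows with $\kappa=c_0/8$.

(b) Take $z=\gamma-h/2$ and $\delta=\kappa_0\omega(h)$. Then $a>0$ and $g':=\varphi'(-a)\le g<0$. Let $\pi_+$ give the label $+1$ mass $p=g'/(g+g')\ge1/2$. The linear terms cancel again, so
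$$L_+(u)-L_+(a)\ge\tfrac{\kappa_0}4\,\omega(h)\big(|u-a|-h\big)_+ .$$
As $a$ minimizes $L_+$, the slopes of $L_+$ within distance $h/2$ of $a$ have size at most $\omega(h)$. Since $|a-\gamma|\le h/2$, we get $L_+(\gamma)-L_+(a)\le h\omega(h)/2$. Assumption 2 follows with $\kappa=\kappa_0/4$. Exchanging the labels gives $\pi_-$. ∎

### A.2 A family of hard instances

Assumption 2 holds throughout this subsection. Two anchor points will force any good predictor to have a definite slope along $e_0$. The best value of the predictor on each group then depends on the position of that group along $e_0$.

**Lemma 4.** *There is $m>0$ such that, for each $\zeta\in(0,m/2]$, there are constants $a,\theta,\rho,\eta,\beta_0,C_1>0$ and $\xi_0\in(0,1/4]$ with the following properties. For any $n\ge1$ and orthonormal $e_0,\dots,e_n$, put*
$$z=ae_0,\qquad x_j(\xi)=(\theta+\xi)e_0+\rho e_j,\qquad\alpha(w)=|f_w(z)-\gamma|+|f_w(-z)+\gamma| .$$
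*These points lie in $\mathcal B$ for $1\le j\le n$ and $|\xi|\le\xi_0$, and:*

*(i) If $w\in\mathcal W$ and $\alpha(w)\le\eta$, then $\big|\frac{d}{d\xi}f_w(x_j(\xi))-m\big|\le\zeta$ for $|\xi|\le\xi_0$.*

*(ii) For $0<\beta\le\beta_0/\sqrt n$ there are $-\xi_0\le\xi_+<0<\xi_-\le\xi_0$ such that $\Delta:=\xi_--\xi_+\in[\beta/C_1,C_1\beta]$ and the following holds. For each $\sigma\in\{\pm\}^n$ some $w_\sigma\in\mathcal W$ has $\alpha(w_\sigma)=0$ and $f_{w_\sigma}(x_j(\xi_{\sigma_j}))=\gamma$ for all $j$. The function $f_{w_\sigma}(x_j(\cdot))$ depends on $\sigma$ only through $\sigma_j$.*

*(iii) For all $w\in\mathcal W$, the errors $d_j(w,s)=\alpha(w)+|f_w(x_j(\xi_s))-\gamma|$ satisfy $d_j(w,+)+d_j(w,-)\ge m\Delta/2$.*

**Proof.** Let $\Gamma(a)=\frac12\|\Psi(ae_0)-\Psi(-ae_0)\|$. Then $\Gamma(a)^2$ equals $(1-e^{-4a^2/s^2})/2$ in the Gaussian case and $\sum_{k\text{ odd}}c_ka^{2k}$ in the dot-product case. So $\Gamma'$ is continuous and positive on $(0,1)$. Define $a_0\in(0,1)$ by $\Gamma(a_0)=\gamma$, and put $m=\Gamma'(a_0)$.

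For $a\in(a_0,1)$ let
$$v_0=\frac{\Psi(z)-\Psi(-z)}{2\Gamma(a)},\qquad\tau=\frac\gamma{\Gamma(a)}<1 .$$
The kernel is invariant under orthogonal maps. Hence $f_{v_0}$ is odd, $f_{v_0}(z)=\Gamma(a)$, and $\partial_0f_{v_0}(z)=\Gamma'(a)$, where $\partial_0$ is the derivative along $e_0$.

If $w\in\mathcal W$ and $\alpha(w)\le\eta$, then $\langle w,v_0\rangle\ge\tau-\eta/(2\gamma)$, so $\|w-v_0\|^2\le2(1-\tau)+\eta/\gamma$. Moreover,
$$|\partial_0f_w(x)-\Gamma'(a)|\le\Lambda\|w-v_0\|+\Lambda\|x-z\| .$$
Fix $a$ close to $a_0$, and fix small $\eta$ and $\delta<\min(a,1-a)$, so that $|\partial_0f_w(x)-m|\le\zeta$ for all such $w$ whenever $\|x-z\|\le\delta$.

This applies to $w=\tau v_0$, which has $\alpha(w)=0$. Thus $f_{\tau v_0}-\gamma$ is negative at $z-\delta e_0/4$ and positive at $z+\delta e_0/4$. These signs persist after adding $\rho e_1$, for some small $\rho\in(0,\delta/4)$. So there is $\theta$ within $\delta/4$ of $a$ with $f_{\tau v_0}(x_1(0))=\gamma$, and by symmetry the same holds for every $j$. Taking $\xi_0=\delta/4$ proves (i).

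For (ii), the vector $\Psi(\theta e_0+\rho e_j)-\Psi(\theta e_0-\rho e_j)$ has a norm $2b_0>0$ that does not depend on $j$. Let $v_j$ be its normalization. By reflection symmetry, $f_{v_j}$ vanishes at every point orthogonal to $e_j$, and $f_{v_j}(x_j(0))=b_0$. In particular $v_0,\dots,v_n$ are orthonormal. Put
$$w_\sigma=\tau v_0+\beta\sum_{j=1}^n\sigma_jv_j .$$
If $\beta_0^2\le1-\tau^2$, then $w_\sigma\in\mathcal W$, and $\alpha(w_\sigma)=0$. The function $f_{w_\sigma}(x_j(\cdot))$ is determined by the sign $\sigma_j$. It equals $\gamma+\sigma_j\beta b_0$ at $0$, and by (i) its derivative lies in $[m/2,3m/2]$. For small $\beta_0$ it therefore equals $\gamma$ at a point $\xi_{\sigma_j}$ of sign $-\sigma_j$, with $|\xi_{\sigma_j}|$ between $2\beta b_0/(3m)$ and $2\beta b_0/m$.

For (iii), decrease $\beta_0$ so that $m\Delta/2\le\eta$. The claim is then immediate if $\alpha(w)>\eta$. Otherwise (i) gives $f_w(x_j(\xi_-))-f_w(x_j(\xi_+))\ge m\Delta/2$. ∎

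Fix label laws $\pi_\pm$ from Assumption 2, and probability laws $\nu_\pm$ on $[-\xi_0,\xi_0]$. *Instance* $\sigma$ generates the rounds independently, as follows.

- With probability $1/4$ each, the input is $\pm z$, the label has law $\pi_\pm$, and there is no noise.
- With probability $1/2$, a group $j$ is drawn uniformly and $\xi\sim\nu_{\sigma_j}$. The input is $x_j(\xi)$, and the label is drawn independently from $\pi_+$. The noise is specified in each application.

We reveal the anchor or group of each round to the learner. Its *transcript* consists of its coin flips and everything it observes. The risk of $w$ minus the risk of $w_\sigma$ equals $\frac1n\sum_j\mathcal E_j(w,\sigma_j)$, where, for $s=\sigma_j$,
$$\begin{aligned}\mathcal E_j(w,s)={}&\tfrac14\big[L_+(f_w(z))-L_+(\gamma)\big]+\tfrac14\big[L_-(f_w(-z))-L_-(-\gamma)\big]\\&+\tfrac12\int\big[L_+(f_w(x_j(\xi)))-L_+(f_{w_\sigma}(x_j(\xi)))\big]\,\nu_s(d\xi).\end{aligned}$$

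**Lemma 5.** *Suppose that $\lambda\ge0$ and $\mathcal E_j(w,s)\ge\lambda d_j(w,s)-\varepsilon$ for all $w\in\mathcal W$, $j$ and $s$. Suppose also that flipping $\sigma_j$ changes the law of the transcript by at most $1/2$ in total variation, on average over $\sigma$ and $j$. Then the regret on some instance is at least $T(\lambda m\Delta/8-\varepsilon)$.*

**Proof.** This is Assouad's argument. Take two instances that differ only in coordinate $j$, with transcripts at distance $\mathrm{TV}$. By Lemma 4(iii),
$$\mathbb E_+d_j(w_t,+)+\mathbb E_-d_j(w_t,-)\ge\tfrac{m\Delta}2(1-\mathrm{TV}).$$
So the average of $\mathbb E_\sigma d_j(w_t,\sigma_j)$ over $\sigma$ and $j$ is at least $m\Delta/8$. The example of round $t$ is independent of $w_t$, so the regret on instance $\sigma$ is at least $\sum_t\frac1n\sum_j\mathbb E_\sigma\mathcal E_j(w_t,\sigma_j)$. Averaging over $\sigma$ gives the claim. ∎

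**Lemma 6.** *If $\dim\mathcal H\ge n+1$ and $b=\min\{n^{-1/2},\sqrt{n/Q}\}$, then $R_{\rm bud}(T,Q)\gtrsim Tb\,\omega(b)$.*

**Proof.** Apply Lemma 4 with $\zeta=m/2$ and $\beta=cb$. Choose the constant $c\le\beta_0$ so small that $\Delta^2Q\le n$ and $h:=\kappa m\Delta/64\le\gamma$. Use the label laws for this $h$, and let $\nu_\pm$ be the point masses at $\xi_\pm$. The noise in the groups is a standard normal multiple of $e_0$. Assumption 2 gives
$$\mathcal E_j(w,s)\ge\omega(h)\big(\kappa\,d_j(w,s)/4-h\big).$$

Let $N^{(j)}$ be the number of replicates requested in rounds of group $j$. By the chain rule, the Kullback–Leibler divergence between the transcripts before and after flipping $\sigma_j$ is $\Delta^2\,\mathbb E_\sigma N^{(j)}/2$. Since $\sum_j\mathbb E_\sigma N^{(j)}\le Q$, Pinsker's and Jensen's inequalities bound the average total variation by $\sqrt{\Delta^2Q/(4n)}\le1/2$.

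Lemma 5 gives regret at least $T\omega(h)(\kappa m\Delta/32-h)=Th\,\omega(h)$. Finally $h\asymp b$, so $\omega(h)\asymp\omega(b)$ by (1). ∎

**Lemma 7.** *If $\mathcal H$ is infinite-dimensional, the minimax regret is $\gtrsim\sqrt T$ even without noise.*

**Proof.** Use the label laws for $h=\kappa\gamma/4$. Then $L_\pm(\pm\gamma/2)>L_\pm(\pm\gamma)$. By convexity there is $c>0$ such that $L_+$ has slopes at most $-c$, and $L_-$ has slopes at least $c$, on $(-\gamma/2,\gamma/2)$. Choose $p\in(0,1)$ with $pL_+'(0)+(1-p)L_-'(0)=0$.

In round $t$ let $x_t=e_t$, draw an independent sign $\sigma_t$ that is positive with probability $p$, and draw the label from $\pi_{\sigma_t}$. No prediction has smaller expected loss than the prediction $0$. The vectors $u_t=(\Psi(e_t)-\Psi(-e_t))/(2\gamma_K)$ are orthonormal. The comparator $w=\frac{\gamma}{2\sqrt T}\sum_t\sigma_tu_t$ lies in $\mathcal W$ and has $f_w(e_t)=\sigma_t\gamma\gamma_K/(2\sqrt T)$. Its expected total loss is below that of the prediction $0$ by at least $c\gamma\gamma_K\sqrt T/2$. ∎

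### A.3 Fixed dimension and flexible number of replicates

**Proof of Theorem 1.** The lower bound is Lemma 6 with $n=\min\{d-1,\lceil\sqrt Q\rceil\}$ and $\omega\ge\omega_0$. The upper bound $TQ^{-1/4}$ follows from Theorem 2, proved below, since $\omega\le2$ and $Q\le T$.

For the remaining bound, let $\mathcal W_0\subset\mathcal W$ be a $Q^{-1/2}$-net with at most $(3\sqrt Q)^d$ points. For $v\in\mathcal W_0$ put
$$F_{t,v}(x)=\ell(\langle v,x\rangle,y_t)-\ell(0,y_t).$$
Apply Lemma 2 to all these functions with the same replicates, taking $\chi(a)=a$ and $J=\lceil\log_2Q\rceil$, so that $A=J+1$. Do so with probability $p=Q/(2A^2T)$, as in Remark 1. This respects the budget. The resulting estimates of $F_{t,v}(x_t)$ have bias at most $Q^{-1/2}$ and second moment at most $V=9/p$.

Clip the estimates to $[-1/\eta,1/\eta]$ and call the results $c_t(v)$. Clipping adds at most $\eta V$ to the bias. Let $\mu_t(v)\propto\exp(-\eta\sum_{i<t}c_i(v))$, and play $w_t=\sum_v\mu_t(v)v$. By convexity, the loss of $w_t$ is at most the $\mu_t$-average of the losses.

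The inequality $e^z\le1+z+z^2$ for $z\le1$ has two consequences. The first is the usual bound for exponential weights,
$$\sum_t\langle\mu_t,c_t\rangle-\min_v\sum_tc_t(v)\le\frac{\log|\mathcal W_0|}\eta+\eta\sum_t\langle\mu_t,c_t^2\rangle .$$
The second is $\mathbb E_t\exp\big(\eta(c_t(v)-\mathbb E_tc_t(v))\big)\le e^{\eta^2V}$, which gives
$$\mathbb E\max_v\sum_t\big(c_t(v)-\mathbb E_tc_t(v)\big)\le\frac{\log|\mathcal W_0|}\eta+\eta VT .$$
Adding the two biases and the error of the net, the regret is at most
$$\frac{2\log|\mathcal W_0|}{\eta}+4\eta VT+\frac{3T}{\sqrt Q}.$$
Optimizing $\eta$ gives $O\big(T\sqrt{d/Q}\,(\log Q)^{3/2}\big)$. ∎

### A.4 Unrestricted dimension and flexible number of replicates

**Proof of Theorem 2.** Put $I=\int_h^1\omega(z)z^{-2}dz$ and $J=\lceil\log_2h^{-2}\rceil$. Since $h\le1/2$, monotonicity and (1) give
$$I\ge\frac{\omega(h)}{2h},\qquad I\gtrsim J,\qquad I\le\frac{2\omega(h)}h\log\frac1h .\tag{5}$$

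In round $t$ we apply Lemma 2 twice, the second time on fresh replicates.

1. With $F=\ell'(f_{w_t}(\cdot),y_t)$, $\chi(a)=\omega(\Lambda a)$ and depth $J$, we obtain a scalar $G$. Comparing the sum with the integral, its constant is $A_1\lesssim I$.
2. With $F=\Psi$, $\chi(a)=\Lambda a$ and depth $2J$, we obtain a vector $\Phi$. Its constant is $A_2=1+2J\Lambda\lesssim I$.

Set $g_t=G\Phi$. Conditionally on the first step, $\Phi$ has second moment at most 9, and its mean is within $\Lambda h^2$ of $\Psi(x_t)$. Hence
$$\mathbb E_t\|g_t\|^2\le81,\qquad\|\mathbb E_tg_t-(\mathbb E_tG)\Psi(x_t)\|\le3\Lambda h^2 .$$

Let $u=f_{w_t}(x_t)$. We have $\mathbb E_tG=\mathbb E\ell'(U,y_t)$ for a random $U$ with $\mathbb E(U-u)^2\le\Lambda^2h^2$. By (1),
$$\mathbb E\big[|U-u|\,\omega(|U-u|)\big]\le\omega(h)\,\mathbb E\big[|U-u|+(U-u)^2/h\big]\le2\Lambda^2h\,\omega(h).$$
Now take expectations in (2) with $v=U$ and $z=f_w(x_t)$. The hypothesis of Lemma 1 follows with
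$$\varepsilon=2\Lambda^2h\,\omega(h)+6\Lambda h^2\lesssim h^2I .$$

Compute $g_t$ with probability $p=\min\{1,\,Q/(2T(A_1^2+A_2^2))\}$. The expected cost per round is at most $Q/T$. By Lemma 1 and Remark 1, the regret is at most
$$18\sqrt{T/p}+\varepsilon T\lesssim\sqrt T+TI/\sqrt Q+Th^2I .$$
Since $Q^{-1/2}=h^2$, this is the first bound. The second follows from (5). ∎

**Proof of Theorem 3.** Combine Lemma 7 with Lemma 6 for $n=\lceil\sqrt Q\rceil$, and use (1). ∎

**Proof of Corollary 1.** Here $\int_h^1\omega(z)z^{-2}dz\lesssim h^{q-2}$, so Theorems 2 and 3 both give $\sqrt T+Th^q$. ∎

### A.5 Unrestricted dimension and fixed number of replicates

We use two classical facts [7].

- **Jackson kernel.** For each $D\ge1$ there is an even probability density $J_D$ on $[-\pi,\pi]$ that is a trigonometric polynomial of degree at most $D$ and satisfies $\int|\tau|J_D(\tau)\,d\tau\le C/D$, with $C$ absolute.
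- **Bernstein's inequalities.** If a polynomial $P$ of degree at most $D$ is bounded by 1 on $[-1,1]$, then $|P'(u)|\le D/\sqrt{1-u^2}$ for $|u|<1$, and $|P(\cos\phi)|\le e^{D|\mathrm{Im}\,\phi|}$ for complex $\phi$.

**Lemma 8.** *For every label $y$, every $b>0$ and every integer $D\ge1$ there is a polynomial $P$ of degree at most $D$ such that, for all $|u|\le b$:*

*(i) $P(u)=\mathbb E\ell'(U,y)$ for a random $U$ with $\mathbb E|U-u|\le2Cb/D$;*

*(ii) $|P^{(j)}(u)|\le(4D/b)^j$ for all $j\ge0$.*

**Proof.** The function $\phi\mapsto\int\ell'(2b\cos(\phi+\tau),y)J_D(\tau)\,d\tau$ is an even trigonometric polynomial of degree at most $D$. It therefore equals $P(2b\cos\phi)$ for a polynomial $P$ bounded by 1 on $[-2b,2b]$. This gives (i).

Let $z=2b\cos(\phi_1+i\phi_2)$ satisfy $|\mathrm{Re}\,z|\le3b/2$. Then $|\cos\phi_1|\le3/4$, so
$$|\mathrm{Im}\,z|=2b|\sin\phi_1\sinh\phi_2|\ge b|\phi_2| .$$
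Hence $|P(z)|\le e^{D|\mathrm{Im}\,z|/b}$. For $1\le j\le D$, Cauchy's estimate on the circle of radius $bj/(2D)$ about $u$ gives
$$|P^{(j)}(u)|\le j!\,e^{j/2}\Big(\frac{2D}{bj}\Big)^j\le(4D/b)^j .$$
The cases $j=0$ and $j>D$ are immediate. ∎

**Proof of Theorem 4.** The regret never exceeds $2T$, so assume $r\ge3$. Put $k=\lfloor(r-1)/2\rfloor$ and $b=1+2\Lambda$, and let $1\le D\le k$. Fix a round and write $x=x_t$.

*Linearization.* Use $k$ replicates to form $\bar x=\bar x_k$, and define the affine map
$$\widetilde\Psi(X)=\Psi(\bar x)+D\Psi(\bar x)(X-\bar x).$$
The vector $\psi=\widetilde\Psi(x)$ has $\|\psi\|\le b$. By Assumption 1 and (3), $\mathbb E\|\psi-\Psi(x)\|\le\Lambda/(2k)$.

Condition on $\bar x$ and take $k+1$ further replicates $X_0,\dots,X_k$. The variables $Z_i=\langle w_t,\widetilde\Psi(X_i)\rangle$ are independent, with mean $u=\langle w_t,\psi\rangle\in[-b,b]$ and variance at most $\Lambda^2$.

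*The slope.* Write the polynomial of Lemma 8 for $y_t$ as $P(v)=\sum_jp_jv^j$, and set
$$G=\sum_{j=0}^Dp_j\binom kj^{-1}\sum_{\substack{S\subset\{1,\dots,k\}\\|S|=j}}\ \prod_{i\in S}Z_i .$$
A symmetric function that is affine in each variable is determined by its values on the diagonal. Therefore
$$G=\sum_{j=0}^D\frac{P^{(j)}(u)}{j!}\binom kj^{-1}\sum_{|S|=j}\ \prod_{i\in S}(Z_i-u).$$
The products in this expansion are orthogonal. Hence $\mathbb EG=P(u)$. Using $k(k-1)\cdots(k-j+1)\ge(k/e)^j$ and $\Lambda\le b/2$, we also get
$$\mathbb EG^2\le\sum_{j=0}^D\frac{P^{(j)}(u)^2\Lambda^{2j}}{j!\,(k/e)^j}\le e^{4eD^2/k}\le e^{11D^2/k}.$$

*The gradient.* Let $g_t=G\,\widetilde\Psi(X_0)$. Given $\bar x$, it has mean $P(u)\psi$ and second moment at most $(b^2+\Lambda^2)e^{11D^2/k}$. By (2), Lemma 8(i) and $\omega\le2$, every $w\in\mathcal W$ satisfies
$$\ell(f_{w_t}(x),y_t)-\ell(f_w(x),y_t)\le\langle P(u)\psi,\,w_t-w\rangle+\frac{4Cb}D+2\|\psi-\Psi(x)\| .$$
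Averaging over $\bar x$ shows that Lemma 1 applies with
$$V\lesssim e^{11D^2/k},\qquad\varepsilon\lesssim1/D.\tag{6}$$

*The degree.* Take $L=\min\{k,\max\{1,\frac1{22}\log(T/r)\}\}$ and $D=\lfloor\sqrt{kL}\rfloor$. Then
$$\varepsilon T\lesssim\frac Tr+\frac T{\sqrt{r\log(e+T/r)}},\qquad\sqrt{VT}\lesssim\sqrt T\max\{1,(T/r)^{1/4}\}.$$
For $T\ge r$ the last expression is $(T/\sqrt r)(T/r)^{-1/4}\lesssim T/\sqrt{r\log(e+T/r)}$. For $T<r$ it is $\sqrt T$. ∎

For the lower bound we need two laws that sit mostly at different points and yet share many moments.

**Lemma 9.** *Let $M\ge1$ be an integer and let $-\xi_1\le\xi_+<0<\xi_-\le\xi_1$. Put $\Delta=\xi_--\xi_+$ and $\Omega=M/\xi_1$. There are probability laws $\nu_\pm$ on $[-\xi_1,\xi_1]$ with equal moments up to order $M$ such that, for $s=\pm$,*
$$\nu_s(\{\xi_s\})\ge1-12\Omega\Delta,\qquad\int|\xi-\xi_s|\,\nu_s(d\xi)\le13\Delta .$$

**Proof.** Let $P$ have degree at most $M$ and satisfy $|P(\xi)|\le1+\Omega|\xi|$ on $[-\xi_1,\xi_1]$. Write $P(\xi)=P(0)+\xi P_1(\xi)$, and let $S$ be the maximum of $|P_1|$ on this interval.

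For $|\xi|\ge1/(2\Omega)$ we have $|P_1(\xi)|\le5\Omega$. For $|\xi|\le1/(2\Omega)\le\xi_1/2$, Bernstein's inequality gives $|P_1'(\xi)|\le2\Omega S/\sqrt3$. Thus $S\le5\Omega+S/\sqrt3$, so $S\le12\Omega$. It follows that
$$|P(\xi_+)-P(\xi_-)|\le12\Omega\Delta .$$

By the Hahn–Banach and Riesz representation theorems, there is a signed measure $\mu=\mu^+-\mu^-$ on $[-\xi_1,\xi_1]$ with
$$\int(1+\Omega|\xi|)\,d|\mu|\le12\Omega\Delta,\qquad\int P\,d\mu=P(\xi_+)-P(\xi_-)\quad\text{whenever }\deg P\le M .$$
The measures $\delta_{\xi_+}+\mu^-$ and $\delta_{\xi_-}+\mu^+$ have equal moments of orders $0,\dots,M$. Let $\nu_+$ and $\nu_-$ be their normalizations. The two bounds follow because $|\mu|$ has mass at most $12\Omega\Delta$, $\int|\xi|\,d|\mu|\le12\Delta$, and $|\xi_s|\le\Delta$. ∎

**Proof of Theorem 5.** Lemma 7 gives the term $\sqrt T$. It remains to prove the lower bound $T/\sqrt{rM}$ for
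$$M=\min\{r,\lceil\log_2(2+2T/r)\rceil\}.$$

*Parameters.* Put $\kappa'=\min\{1,\kappa\omega_0\}$. For arbitrarily small $h$, Assumption 2 provides label laws with
$$L_\pm(u)-L_\pm(\pm\gamma)\ge\kappa'|u\mp\gamma|-2h .\tag{7}$$
Apply Lemma 4 with $\zeta=\kappa'm/2000$, $n=rM$ and $\beta=c/\sqrt{rM}$. Put $\xi_1=\xi_0\sqrt{M/r}$, so that $\Omega=M/\xi_1=\sqrt{rM}/\xi_0$. Choose the constant $c\le\beta_0$ so small that
$$12\Omega\Delta\le\kappa'/4,\qquad13\Lambda\Delta/\eta\le\kappa'/8 .$$
Then $|\xi_\pm|\le\Delta\le1/\Omega\le\xi_1$, so Lemma 9 supplies $\nu_\pm$. A replicate of $x_j(\xi)$ is $x_j(0)+Ze_0$, where $Z\in\{\pm1\}$ has mean $\xi$. Its variance is at most 1. We give the learner all $r$ replicates in every round.

*The instances are hard to distinguish.* With respect to the uniform law on $\{\pm1\}^r$, the $r$ signs have density
$$\sum_{S\subset\{1,\dots,r\}}\Big(\int\xi^{|S|}\,d\nu_s\Big)\prod_{i\in S}Z_i .$$
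If $M=r$, the two densities coincide. Otherwise, by Cauchy–Schwarz and Parseval, their total variation distance is at most
$$\Big(\sum_{k>M}\binom rk\xi_1^{2k}\Big)^{1/2}\le\Big(\sum_{k>M}(e\xi_0^2)^k\Big)^{1/2}\le2^{-M}.$$
A round belongs to group $j$ with probability $1/(2n)$. So for $M<r$, flipping $\sigma_j$ changes the law of the transcript by at most $T2^{-M}/(2n)\le1/2$. For $M=r$ it does not change it at all.

*The risks are separated.* Fix $w\in\mathcal W$, $j$ and $s=\sigma_j$. Put
$$\phi(\xi)=f_w(x_j(\xi))-f_{w_\sigma}(x_j(\xi)),\qquad E=|\phi(\xi_s)|,$$
so that $d_j(w,s)=\alpha(w)+E$. If $\alpha(w)\le\eta$, then $|\phi'|\le2\zeta$ by Lemma 4(i). In all cases $|\phi'|\le2\Lambda$. Hence
$$|\phi(\xi)|\le E+\big(2\zeta+2\Lambda\alpha(w)/\eta\big)|\xi-\xi_s| .$$
The atom at $\xi_s$ has mass at least $3/4$, and there we use (7). The remaining mass is at most $\kappa'/4$, and there we use that $L_+$ is 1-Lipschitz. The integral in $\mathcal E_j(w,s)$ is therefore at least
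$$\tfrac34\kappa'E-2h-\tfrac14\kappa'E-13\Delta\big(2\zeta+2\Lambda\alpha(w)/\eta\big).$$
By (7), the anchors contribute at least $\kappa'\alpha(w)/4-h$ to $\mathcal E_j(w,s)$. Altogether,
$$\mathcal E_j(w,s)\ge\tfrac{\kappa'}8\,d_j(w,s)-13\zeta\Delta-2h .$$
Lemma 5 gives regret at least $T(\kappa'm\Delta/64-13\zeta\Delta-2h)$. For small $h$ this is at least $T\kappa'm\Delta/128\asymp T/\sqrt{rM}$. ∎

**Proof of Corollary 2.** For the upper bound, use the estimator of Theorem 4 with $D=k=\lfloor(\log T)/30\rfloor$. It needs $r=2k+1$ replicates. Run it with probability $2^{-r}$, which respects the tail condition. By (6) and Remark 1, the regret is
$$\lesssim\sqrt{T\,2^re^{11k}}+T/k\lesssim T^{3/4}+T/\log T .$$

For the lower bound, let $r=\lceil2\log_2T\rceil$. Modify a given learner so that, the first time it would exceed $r$ replicates in a round, it stops requesting and plays $0$ from then on. The instances in the proof of Theorem 5 do not react to the learner. On each of them, the two learners agree with probability at least $1-T2^{-r}\ge1-1/T$, so their regrets differ by at most 2. On one of these instances the modified learner has regret $\gtrsim T/r\asymp T/\log T$. ∎
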